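# CAN A STRICTER TEST REPLACE A LARGER SAMPLE? FIXED-SAMPLE SEARCH UNDER UNKNOWN, LOCATION-DEPENDENT NORMAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The STRONG algorithm accepts moves through a $t$-test whose level tends to zero, and it enlarges its samples when a move fails. This paper asks what stricter tests can accomplish if the samples are never enlarged. We study a search that compares its current solution with a random neighbor, uses $N$ fresh replications at each, and stores no data. The noise is normal, with an unknown location-dependent variance in $[v_-,v_+]$, where $0<v_-<v_+$. For Student's test, there is a response on which every sequence of levels tending to zero either stalls the search or drives the objective to $+\infty$. No sequence of tests guarantees convergence with probability one. However, exponentiating the numerator of Student's statistic gives convergence in probability to the minimum value of any continuous response on a convex body, with $N=2$ and no knowledge of the variances. On finite solution sets with known $v_\pm$, we find the best possible speed. A solution with optimality gap $\Delta$ can be given probability $\exp\{-(B\Delta+o(1))\sqrt{\log k}\}$ at iteration $k$ for every $0<B<2\sqrt{N/(2v_+-v_-)}$, and no larger constant can be guaranteed.

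## 1 INTRODUCTION

This paper studies the acceptance step of simulation optimization. Consider minimizing $g(x)$ from independent simulation outputs

$$G(x)=g(x)+\varepsilon_x. \tag{1}$$

Chang, Hong, and Wan (2007) developed STRONG for the following noise model:

1. $\varepsilon_x$ is normal with mean zero and variance $v_x$.
2. $v_x$ is bounded, is unknown, and may change with $x$.

STRONG has two defenses against noise. The first is a $t$-test at levels $\alpha_k$ with $\sum_k\alpha_k<\infty$. The second is a sub-algorithm that adds replications after a rejection. After each accepted move the sample size returns to a fixed $N$, whereas the level keeps falling. It is natural to ask how much the first defense can do alone. Can increasingly strict tests, always based on $N$ replications, make a search converge?

Existing convergence results for accept/reject searches generally use one of three resources: growing samples, a known noise distribution, or stored observations. We remove all three. To isolate the test, we also replace STRONG's model-based candidate by a symmetric random one.

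The answer has three parts.

1. Student's test fails, and no sequence of tests guarantees convergence with probability one.
2. A modified statistic gives convergence in probability to the global minimum value on a convex body.
3. On finite sets, the modified statistic comes arbitrarily close to the best exponent that any sequence of tests can guarantee. When the unknown variance is common to all solutions, one integral inequality describes all attainable exponents, apart from its boundary case.

Section 2 reviews earlier work. Section 3 gives the search, the theorems and their proofs. Section 4 evaluates the formulas, and Section 5 concludes.

## 2 ACCEPTANCE TESTS AND ANNEALING UNDER NOISE

### 2.1 Tests in Local Search

Stochastic trust-region methods obtain convergence by making their estimates increasingly precise (Chang, Hong, and Wan 2013; Ha, Shashaani, and Pasupathy 2024). Sequential tests reduce the cost of that precision (Ding, Rinaldi, and Vicente 2025), and $t$-tests are used for the same purpose in discrete local search (de Bruin et al. 2026). Kiefer and Wolfowitz (1952) use a fixed sample size, but their iterate takes small steps instead of choosing between the simulated points.

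### 2.2 Annealing with Noisy Observations

Simulated annealing tolerates noise whose variance is driven to zero fast enough (Gelfand and Mitter 1989; Gutjahr and Pflug 1996; Bouttier and Gavra 2019). Other methods require a growing number of successful comparisons (Gong, Ho, and Zhai 1999), or keep records for the visited solutions (Alrefaei and Andradóttir 1999).

Sampling error can itself act as a temperature (Ball, Fink, and Bowler 2003). For normal noise of known variance, exact detailed balance is achieved by the penalty method of Ceperley and Dewing (1999) and by the sequential rule of Ball, Branke, and Meisel (2018). The correction that Ceperley and Dewing give for an estimated variance is approximate.

A search over two solutions is also a hypothesis test with one bit of memory. Likelihood ratios limit the accuracy of such tests (Hellman and Cover 1970), and moving thresholds separate two known normal laws (Cover 1969). The known-variance, two-solution case of our rate belongs to this literature (see Cover, Freedman, and Hellman 1976), and we do not claim it as new.

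### 2.3 Comparison with the Present Results

1. Our convergence theorem uses a fixed sample size, no stored data, and unknown, unequal variances. We know of no earlier theorem that allows all three.
2. Our lower bound covers every time-varying, randomized test. It gives the exact price of not knowing the variance.
3. Several ingredients are borrowed. Our counterexample uses the transport caused by a state-dependent temperature (Büttiker 1987; Landauer 1988). Our acceptance weight is the square-root balancing function (see Zanella 2020). Inequalities (11) and (12) were suggested by the heat-equation estimates of Li and Yau (1986) and Hamilton (1993).

## 3 FIXED-SAMPLE SEARCH

We add a positive lower bound on the variance to STRONG's noise model.

**Assumption 1.** *All observations are independent, $\varepsilon_x\sim\mathcal N(0,v_x)$, and $x\mapsto v_x$ is measurable with values in $[v_-,v_+]$, where $0<v_-<v_+<\infty$.*

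Write $g^*=\min g$ and $v_{xy}=(v_x+v_y)/2$. The letters $c,C$ denote positive constants that do not depend on the iteration.

### 3.1 Main Algorithm

**Definition 1.** *A test is a measurable map $\phi:\mathbb R^{2N}\to[0,1]$. It is shift-invariant if adding one constant to all observations leaves it unchanged.*

Fix $N$, a candidate kernel $Q$ on the solution set $\mathcal X$, and tests $\phi_1,\phi_2,\dots$. Iteration $k$ is as follows.

1. Draw a candidate $Y_k$ from $Q(X_k,\cdot)$.
2. Take $N$ new observations at $X_k$ and $N$ at $Y_k$. List them in that order as $Z_k$.
3. Set $X_{k+1}=Y_k$ with probability $\phi_k(Z_k)$. Otherwise set $X_{k+1}=X_k$.

Thus $k$ counts tests. Let $A_k(x,y)$ be the probability that test $k$ accepts $y$ from $x$.

**Definition 2.** *A finite problem has a finite $\mathcal X$ and a symmetric, irreducible $Q$.*

**Definition 3.** *The two-point problem $\mathcal P(\Delta,v)$ has two solutions with responses $\pm\Delta/2$, where $\Delta>0$, and common variance $v$. The candidate is always the other solution, and $X_1$ is uniform.*

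In $\mathcal P(\Delta,v)$, the vector $Z_k$ has law $\mathcal N(\theta,vI)$ at the worse solution and $\mathcal N(-\theta,vI)$ at the better one. Here $\theta$ has $N$ entries $\Delta/2$ followed by $N$ entries $-\Delta/2$, so $\|\theta\|^2=N\Delta^2/2$. Let $u_k(v)$ and $d_k(v)$ be the means of $\phi_k$ under these two laws. The probability $e_k(v)$ of being at the worse solution satisfies

$$e_{k+1}=e_k(1-u_k)+(1-e_k)d_k. \tag{2}$$

### 3.2 Hypothesis Testing Scheme

Form the $N$ paired differences, current solution minus candidate. Let $D$ be their mean and $s$ their sample standard deviation. Then $D$ and $s$ are independent, and

$$D\sim\mathcal N\big(g(x)-g(y),\,2v_{xy}/N\big).$$

For $N\ge2$, *Student's test* accepts if $\sqrt N D/s$ exceeds the upper $\alpha_k$ quantile of the $t_{N-1}$ distribution.

**Definition 4.** *The exponential test with parameters $a_k,\beta_k>0$ accepts if*

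$$S<a_k\exp(\beta_kD/2). \tag{3}$$

*Here $S=s^{N-1}$ if $N\ge2$. If $N=1$, $S$ is an independent uniform variable on $(0,1)$.*

For $N\ge2$, test (3) replaces the statistic $D/s$ by $e^{bD}/s$, with $b=\beta_k/(2N-2)$. At small levels, Student's test accepts with probability nearly proportional to $D_+^{N-1}$. For test (3) the corresponding weight is $e^{\beta_kD/2}$. This is the only weight that gives Gibbs odds at every variance.

**Proposition 1.** *Let $\beta>0$, and let $w$ be measurable and not almost everywhere zero, with $0\le w(t)\le Ce^{C|t|}$. Write $E_{\mu,v}$ for expectation under $D\sim\mathcal N(\mu,2v/N)$. Then*

$$E_{\mu,v}w(D)=e^{\beta\mu}E_{-\mu,v}w(D)\quad\text{for all }\mu\in\mathbb R,\ v\in[v_-,v_+]$$

*if and only if $w(t)=ce^{\beta t/2}$ almost everywhere.*

### 3.3 Theoretical Performance

Assumption 1 holds throughout.

**Theorem 1.**

*(a) Let the tests be shift-invariant. Let $\alpha_k$ be the acceptance probability for equal means and common variance $v_+$, and suppose $\sum_k\alpha_k<\infty$. If $\sup_xv_x<v_+$ and $|g(X_k)-g(Y_k)|$ is bounded by a constant, then almost surely the search moves only finitely often. The candidates may depend arbitrarily on the past. For Student's test, the condition $\sup_xv_x<v_+$ is unnecessary.*

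*(b) Fix $\Delta>0$. No sequence of tests converges almost surely to the better solution in both $\mathcal P(\Delta,v_-)$ and $\mathcal P(\Delta,v_+)$.*

*(c) With Student's test at any levels, $e_k$ does not tend to zero in any two-point problem.*

**Theorem 2.** *Let $\mathcal X=\{0,1,2,\dots\}$, and let the candidate be $x\pm1$ with equal probabilities, with $-1$ replaced by $0$. Suppose that either*

*(i) every $\phi_k$ is the same shift-invariant test, and $u(v)>d(v)$ for some $\Delta>0$ and $v\in[v_-,v_+]$; or*

*(ii) the tests are Student's, with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.*

*Then there are a response $g\ge0$ with bounded increments and variances $v_x\in[v_-,v_+]$ such that $g(X_k)\to+\infty$ almost surely. In case (ii), $g$ and $v_x$ do not depend on the levels.*

**Theorem 3.** *Let $\mathcal X\subset\mathbb R^p$ be compact and convex with nonempty interior, and let $g$ be continuous. Draw the candidate uniformly from a trust region of fixed radius $\Delta_T>0$ about $X_k$, and discard it if it is outside $\mathcal X$. Fix $N\ge1$ and $0<\gamma<1/2$. For $k\ge2$, use the exponential test with $a_k=k^{-1/2}$ and $\beta_k=(\log k)^\gamma$.*

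*Then the total variation distance between the law of $X_k$ and the density proportional to $e^{-\beta_kg}$ on $\mathcal X$ tends to zero. In particular, $g(X_k)\to g^*$ in probability.*

**Theorem 4.** *Define*

$$B^*=2\sqrt{\frac{N}{2v_+-v_-}}.$$

*For every $0<B<B^*$ there are exponential tests, depending only on $B,N,v_\pm$, such that in every finite problem and from every start,*

$$P(X_k=x)=\exp\Big\{-\big[B(g(x)-g^*)+o(1)\big]\sqrt{\log k}\Big\}\quad\text{for all }x. \tag{4}$$

*For $B>B^*$, no sequence of tests satisfies (4), even as an upper bound, in every finite problem.*

**Theorem 5.** *For a continuous function $B:[v_-,v_+]\to(0,\infty)$, define*

$$J(B)=\int_{v_-}^{\infty}\Big[\max_{v_-\le w\le\min(v,v_+)}wB(w)\Big]^2\frac{dv}{v^2}. \tag{5}$$

*(a) If $J(B)<4N$, there is one sequence of shift-invariant tests with the following property. In every finite problem with a common variance $v\in[v_-,v_+]$, (4) holds as an upper bound with constant $B(v)$.*

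*(b) Suppose that for some sequence of tests and some $\Delta>0$,*

$$e_k(v)\le\exp\{-[B(v)\Delta-o(1)]\sqrt{\log k}\}\quad\text{for each }v\in[v_-,v_+].$$

*Then $J(B)\le4N$.*

Theorems 1 and 2 show that, on a single response, Student's test stalls when its vanishing levels are summable and climbs forever when they are not. That response extends to a function on $\mathbb R$ that is bounded below and has bounded first and second derivatives, as STRONG assumes. Theorem 3 repairs the test without using $v_-$ or $v_+$. Theorem 4 shows that, suitably tuned, the repair is optimal on finite problems.

Theorems 4 and 5 also hold when $v_-=v_+$, with the same proofs. A known variance $v$ therefore gives the critical constant $2\sqrt{N/v}$. Taking $B(v)=c/\sqrt v$ in (5) gives $J=c^2[1+\log(v_+/v_-)]$. Hence the supremum of the fractions of the known-variance exponent attainable at all common variances simultaneously is

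$$\big[1+\log(v_+/v_-)\big]^{-1/2}. \tag{6}$$

### 3.4 Proofs

We begin with four lemmas.

**Lemma 1.** *If $v<v'$, the density of $\mathcal N(m,v)$ is at most $\sqrt{v'/v}\,\exp\{(m-m')^2/[2(v'-v)]\}$ times the density of $\mathcal N(m',v')$.*

*Proof.* The logarithm of the ratio is a concave quadratic. Maximizing it gives the bound. ∎

**Lemma 2.** *In a two-point problem, $0<e_k<1$ for all $k$. If $e_k\to0$, then $\sum_ku_k=\infty$.*

*Proof.* The two normal laws are equivalent, so $(u_k,d_k)$ is neither $(1,0)$ nor $(0,1)$. The first claim follows from (2) by induction. If $\sum u_k<\infty$, then for large $m$ and all $k\ge m$ we have $e_k\ge e_m\prod_{j\ge m}(1-u_j)>0$. ∎

Put $\nu=N-1$. For $N\ge2$, integrating the chi-square density gives

$$P(\chi^2_\nu<t)=c_\nu t^{\nu/2}(1-r(t)),\qquad 0\le r(t)\le\min(1,t). \tag{7}$$

**Lemma 3.** *There is a symmetric function $\kappa_{xy}$, bounded away from $0$ and $\infty$, with the following property. For the exponential test with parameters $a,\beta$, put*

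$$\tilde A(x,y)=\kappa_{xy}\,a\exp\Big\{\frac{\beta(g(x)-g(y))}{2}+\frac{\beta^2v_{xy}}{4N}\Big\}.$$

*Then $e^{-\beta g(x)}\tilde A(x,y)$ is symmetric in $x,y$. Moreover, for $0<\zeta\le1/N$,*

$$0\le1-\frac{A(x,y)}{\tilde A(x,y)}\le Ca^\zeta\exp\Big\{\frac{\zeta\beta(g(x)-g(y))}{2}+\frac{(2\zeta+\zeta^2)\beta^2v_{xy}}{4N}\Big\}. \tag{8}$$

*Proof.* We claim that $P(S<w)=\kappa_{xy}w(1-r)$ with $0\le r\le Cw^\zeta$. For $N=1$ this holds with $\kappa_{xy}=1$. For $N\ge2$, apply (7) with $t=\nu w^{2/\nu}/(2v_{xy})$ and use $\min(1,t)\le t^{\zeta\nu/2}$.

Now condition on $D$, take $w=ae^{\beta D/2}$, and use
$$Ee^{\lambda D}=\exp\{\lambda(g(x)-g(y))+\lambda^2v_{xy}/N\}$$
at $\lambda=\beta/2$ and $\lambda=(1+\zeta)\beta/2$. ∎

**Lemma 4.** *Consider a finite problem in which the test is constant on each block $n\le k<2n$, $n=2^j$. Suppose that on this block, whenever $x\ne y$ and $Q(x,y)>0$,*

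$$A_k(x,y)=C_n(x,y)\exp\Big\{\Big[\frac B2(g(x)-g(y))+o(1)\Big]\sqrt{\log n}\Big\}.$$

*Suppose also that $C_n$ is symmetric and that $n^{-1+\eta}\le C_n\le n^{-\eta}$ for some $\eta>0$ and all large $n$. Then (4) holds.*

*Proof.* Let $P_n$ be the transition matrix on the block, and let $\pi_n$ be its stationary law. The Markov chain tree theorem (Anantharam and Tsoucas 1989) states that $\pi_n(x)$ is proportional to the sum, over spanning trees directed toward $x$, of the product of the transition probabilities on the edges.

Without the $o(1)$ terms, the chain would be reversible for $\exp(-Bg\sqrt{\log n})$. Each tree has $|\mathcal X|-1$ edges, so

$$\pi_n(x)=\exp\{-[B(g(x)-g^*)+o(1)]\sqrt{\log n}\}. \tag{9}$$

In particular, $\min_x\pi_n(x)=n^{-o(1)}$.

We bound the mixing time by variance contraction, as in Fill (1991). For any function $f$,

$$\begin{aligned}\operatorname{Var}_{\pi_n}f-\operatorname{Var}_{\pi_n}P_nf&=\sum_x\pi_n(x)\operatorname{Var}_{P_n(x,\cdot)}f\\&\ge\sum_{x\ne y}\pi_n(x)P_n(x,x)P_n(x,y)(f(x)-f(y))^2.\end{aligned}$$

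For large $n$ we have $P_n(x,x)\ge1/2$. By irreducibility, some edge has $|f(x)-f(y)|\ge(\max f-\min f)/|\mathcal X|$. The last sum is therefore at least $n^{-1+\eta/2}\operatorname{Var}_{\pi_n}f$ for large $n$.

Over the block, variances thus shrink by a factor of at most $\exp(-n^{\eta/2})$. Applying this to indicator functions shows that $X_{2n}$ has law $(1+o(1))\pi_n$, whatever the law of $X_n$. By (9), this law lies between two multiples $\exp\{\pm o(\sqrt{\log n})\}$ of $\pi_{2n}$. The matrix $P_{2n}$ preserves both inequalities, so they hold throughout the next block. This proves (4). ∎

**Proof of Proposition 1.** Put $h(t)=e^{-\beta t/2}w(t)$. Completing the square gives

$$E_{\mu,v}w(D)=e^{\beta\mu/2+\beta^2v/(4N)}\,E_{\mu+\beta v/N,\,v}\,h(D).$$

The stated identity holds exactly when the last expectation is even in $\mu$. By completeness of the normal location family, this means that $h$ is almost everywhere symmetric about $\beta v/N$, for each $v\in[v_-,v_+]$. Composing two such reflections shows that $h$ is invariant under every sufficiently small translation. Hence $h$ is constant almost everywhere. The converse is immediate. ∎

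**Proof of Theorem 1.** (a) By shift invariance, we may center the two means at zero, so that both are bounded. Apply Lemma 1 to each coordinate. The conditional probability of a move at iteration $k$ is then at most $C\alpha_k$, so the expected number of moves is finite. The level of Student's test is the same at every common variance, so for that test we may enlarge $v_+$.

(b) Suppose the search converges almost surely in $\mathcal P(\Delta,v_+)$. Then for some $m$ it stays at the better solution from time $m$ onward with positive probability. Thus $\prod_{k\ge m}(1-d_k(v_+))>0$, and $\sum d_k(v_+)<\infty$. Lemma 1 gives $u_k(v_-)\le Cd_k(v_+)$. By Lemma 2, $e_k(v_-)$ does not tend to zero.

(c) Student's test is scale-invariant, so $d_k$ is also its mean under $\mathcal N(-2\theta,4vI)$. Lemma 1 gives $u_k\le Cd_k$. By (2), $e_{k+1}\ge e_k$ whenever $e_k\le1/(C+1)$. Since $e_k>0$, it cannot tend to zero. ∎

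**Proof of Theorem 2.** *Step 1: the odds depend on the variance.* In case (i), set $\alpha_k=1$ and $W(v)=\log[u(v)/d(v)]$. The test is not almost everywhere zero, so $u$ and $d$ are positive and real analytic on $(0,\infty)$. For $v\ge1$, both are at least $cv^{-N}$.

Under either law, the event $|\theta\cdot z|>v^{3/4}$ has probability at most $Ce^{-c\sqrt v}$ for $v\ge1$. Outside this event, the likelihood ratio $\exp(2\theta\cdot z/v)$ tends uniformly to one as $v\to\infty$. Hence $W(v)\to0$. Since $W$ is analytic and somewhere positive, it is not constant on $[v_-,v_+]$.

In case (ii), take $\Delta=1$. Let $\xi$ be standard normal and put $\delta=(g(x)-g(y))\sqrt{N/(2v_{xy})}$. With critical value $t_k>0$, acceptance is the event $\chi^2_\nu<\nu(\xi+\delta)_+^2/t_k^2$. By (7) and dominated convergence,

$$\frac{A_k(x,y)}{\alpha_k}\to\Psi(\delta)=\frac{E(\xi+\delta)_+^\nu}{E\xi_+^\nu}. \tag{10}$$

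Set $W(v)=\log[\Psi(\delta)/\Psi(-\delta)]$ with $\delta=\sqrt{N/(2v)}$. This function is strictly decreasing.

In both cases we can therefore choose $v',v''\in[v_-,v_+]$ and an integer $m\ge1$ with
$$mW(v'')>(m+1)W(v').$$

*Step 2: the response.* Starting from $g(0)=0$, repeat the following pattern of $2m+3$ edges:

1. Rise $m+1$ times by $\Delta$, through points of variance $v'$.
2. Take one level step to a point of variance $v''$.
3. Fall $m$ times by $\Delta$, through points of variance $v''$.
4. Take one level step to a point of variance $v'$.

Then $g\ge0$, and $g$ gains $\Delta$ in each period.

Let $r_x$ and $l_x$ be the limits of $A_k(x,x+1)/\alpha_k$ and $A_k(x,x-1)/\alpha_k$. They are positive and periodic, with $l_0$ defined by periodicity. By shift invariance, the two level steps cancel in the product over one period. Hence

$$\prod_x\frac{r_x}{l_{x+1}}=\exp\{mW(v'')-(m+1)W(v')\}>1.$$

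*Step 3: the drift.* Consider the recursion $b_x=(1+l_xb_{x-1})/r_x$. Over one period it is an affine map with positive intercept and slope in $(0,1)$. It therefore has a positive periodic solution. Put $h(x)=\sum_{0\le i<x}b_i$.

For $x\ge1$, the expected increment of $h(X_k)$ from $x$ is

$$\frac{\alpha_k}{2}\big(r_xb_x-l_xb_{x-1}+o(1)\big)=\frac{\alpha_k}{2}(1+o(1)).$$

This is uniform in $x$, because there are finitely many types of edge. At $x=0$ the negative term is absent, so the increment is larger.

The conditional variances are at most $C\alpha_k$. Since $\sum_k\alpha_k/(\sum_{j\le k}\alpha_j)^2<\infty$, the martingale strong law gives
$$\liminf_k\ h(X_k)\Big/\sum_{j<k}\alpha_j\ \ge\ \frac12\quad\text{almost surely}.$$
Thus $X_k\to\infty$ and $g(X_k)\to\infty$. ∎

**Proof of Theorem 3.** We have $\beta_k^2=o(\log k)$. Lemma 3 with $\zeta=1/N$ therefore gives, uniformly in $x,y$,

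$$\tilde A_k=k^{-1/2+o(1)},\qquad |A_k/\tilde A_k-1|\le k^{-1/(2N)+o(1)}.$$

Fix a large $n$ and put $T=\lceil n^{1/2+1/(8N)}\rceil$. For $n-T\le k\le n$ we have $\tilde A_k/\tilde A_n=1+O(T/n)$.

Let $\tilde P$ be the kernel that uses acceptance probabilities $\tilde A_n$. It is reversible for the density $\pi\propto e^{-\beta_ng}$. Couple the search with a $\tilde P$-chain started from $X_{n-T}$. They separate by time $n$ with probability at most

$$Tn^{-1/2+o(1)}\big(n^{-1/(2N)}+T/n\big)\to0.$$

It remains to show that $\tilde P$ mixes in $T$ steps. Write $\tilde P=(1-\omega)I+\omega K$, where $\omega=\sup\tilde A_n$. The kernel $K$ preserves $\pi$ and accepts each feasible candidate with probability at least $n^{-o(1)}$.

Choose a ball $\mathcal B\subset\mathcal X$ of radius at most $\Delta_T/4$, and an integer $m\ge2\operatorname{diam}(\mathcal X)/\Delta_T$. For any $x\in\mathcal X$, the sets $(1-i/m)x+(i/m)\mathcal B$, $0\le i\le m$, lie in $\mathcal X$. Points in consecutive sets are within $\Delta_T$ of each other. It follows that $K^m(x,\cdot)$ dominates $n^{-o(1)}$ times the uniform law on $\mathcal B$, uniformly in $x$. Each group of $m$ steps of $K$ therefore contracts total variation by a factor $1-n^{-o(1)}$.

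The number of $K$-steps among $T$ steps of $\tilde P$ is binomial with mean $n^{1/(8N)+o(1)}$. With probability tending to one, it exceeds $n^{1/(16N)}$. Hence $\sup_x\|\tilde P^T(x,\cdot)-\pi\|_{TV}\to0$.

Finally, $\{g<g^*+\epsilon/2\}$ has positive volume for every $\epsilon>0$. Thus $\pi(g\ge g^*+\epsilon)\le C_\epsilon e^{-\beta_n\epsilon/2}\to0$. ∎

**Proof of Theorem 4.** The condition $B<B^*$ allows us to choose $\rho$ with

$$\frac{B^2v_+}{2N}<\rho<1+\frac{B^2v_-}{4N}.$$

On the block $n\le k<2n$, with $n=2^j\ge2$, take $a_k=n^{-\rho}$ and $\beta_k=B\sqrt{\log n}$. The bound in (8) is at most

$$n^{-\zeta[\rho-(1+\zeta/2)B^2v_+/(2N)]+o(1)},$$

which tends to zero for small $\zeta$. Lemma 4 applies with $C_n(x,y)=\kappa_{xy}n^{-\rho+B^2v_{xy}/(4N)}$, since these exponents lie in a compact subset of $(-1,0)$. This proves (4).

For a constant $B$, formula (5) gives $J(B)=B^2(2v_+-v_-)$. The second assertion therefore follows from Theorem 5(b), which we prove next. ∎

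**Proof of Theorem 5(b).** The idea is that a test with strong odds at one variance accepts mainly far in the tail, and such a test accepts much more often at a larger variance. We follow this growth from $v_-$ upward.

*Step 1: adding the tests in a block.* For $n=2^j$, put $L=\log n$ and $\Phi=\sum_{n\le k<2n}\phi_k$, so that $0\le\Phi\le n$. Let $U(v)$ and $V(v)$ be the means of $\Phi$ under $\mathcal N(\theta,vI)$ and $\mathcal N(-\theta,vI)$.

By Lemma 2, $U(v_-)\ge j^{-2}$ for infinitely many $j$. We restrict to these $j$. Comparing densities gives
$$U(v)\ge(v_-/v)^NU(v_-)\ge cj^{-2}\quad\text{for all }v\in[v_-,v_+].$$

Summing (2) over the block gives

$$\sum(1-e_k)d_k=\sum e_ku_k+e_{2n}-e_n.$$

For fixed $v$ and large $n$, it follows that $V\le2(U+1)\max_{n\le k\le2n}e_k$. Since $\log j=o(\sqrt L)$, we obtain

$$V(v)\le e^{-\lambda}U(v)\quad\text{with}\quad\lambda=[B(v)\Delta-o(1)]\sqrt L.$$

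*Step 2: locating the accepted samples.* Let $H=\{z:2\theta\cdot z/v\ge\lambda-1\}$. Outside $H$ the likelihood ratio is at most $e^{\lambda-1}$, so that region contributes at most $e^{\lambda-1}V(v)\le U(v)/e$ to $U(v)$. Thus at least half of $U(v)$ comes from $H$.

On $H$, the component of $z-\theta$ along $\theta$ is at least
$$R=\frac{v(\lambda-1)}{2\|\theta\|}-\|\theta\|.$$
Writing $y(v)=vB(v)$ and using $\|\theta\|^2=N\Delta^2/2$, we have

$$\frac{R^2}{2}=\Big[\frac{y(v)^2}{4N}+o(1)\Big]L.$$

For $v'>v$, comparing the two densities centered at $\theta$ on $H$ gives

$$U(v')\ge\frac12\Big(\frac v{v'}\Big)^N\exp\Big\{\frac{R^2}{2}\Big(\frac1v-\frac1{v'}\Big)\Big\}U(v). \tag{11}$$

The bound $\Phi\le n$ and the normal tail bound give

$$U(v)\le2n\exp\{-R^2/(2v)\}. \tag{12}$$

*Step 3: chaining the variances.* Fix $v_0<\dots<v_r$ in $[v_-,v_+]$, and set $v_{r+1}=\infty$. Start from $U(v_0)\ge cj^{-2}$, apply (11) $r$ times, and finish with (12). Taking logarithms, dividing by $L$ and letting $j\to\infty$ gives

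$$\sum_{i=0}^ry(v_i)^2\Big(\frac1{v_i}-\frac1{v_{i+1}}\Big)\le4N. \tag{13}$$

Now take any partition of $[v_-,v_+]$. Apply (13) only to those partition points at which $y$ reaches a running maximum over the partition. This yields (13) for the full partition, with $y(v_i)$ replaced by $\max_{h\le i}y(v_h)$. As the mesh tends to zero, the sum tends to $J(B)$. ∎

**Proof of Theorem 5(a).** Replace $y(v)=vB(v)$ by its running maximum plus $\epsilon v$. This increases $B$ and, for small $\epsilon>0$, keeps $J<4N$. We may therefore assume that $y$ is continuous and strictly increasing.

Put $m(v)=y(v)/N$. Define $\psi(t)=\infty$ for $t<m(v_-)$ and $\psi(t)=0$ for $t\ge m(v_+)$. In between, let

$$\psi(t)=\frac12\int_t^{m(v_+)}B(m^{-1}(z))\,dz.$$

On the block $n\le k<2n$, with $n=2^j\ge2$ and $L=\log n$, use the test
$$\phi_k=\exp\{-L\psi(D/\sqrt L)\}.$$
For a true reduction $\mu$ and variance $v$, its acceptance probability is

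$$A(\mu,v)=\sqrt{\frac{NL}{4\pi v}}\,e^{-N\mu^2/(4v)}\int\exp\Big\{-Lf_v(t)+\frac{N\mu t\sqrt L}{2v}\Big\}dt,$$

where $f_v(t)=\psi(t)+Nt^2/(4v)$.

For $v_-<w<v_+$ we have $f_v'(m(w))=B(w)(w-v)/(2v)$. Beyond $m(v_+)$, the function $f_v$ increases quadratically. Hence $m(v)$ is its unique minimizer. Call the minimum $I(v)$.

For each fixed $\mu$, the region outside any fixed neighborhood of $m(v)$ contributes a fraction $O(e^{-cL})$ of the integral. Shrinking the neighborhood, and using $Nm(v)/v=B(v)$, gives

$$A(0,v)=n^{-I(v)+o(1)},\qquad A(\mu,v)=A(0,v)\exp\{[B(v)\mu/2+o(1)]\sqrt L\}.$$

Since $f_v$ decreases with $v$, we have $0<I(v)\le I(v_-)$. Integration by parts gives

$$4NI(v_-)=\frac{y(v_-)^2}{v_-}+\int_{v_-}^{v_+}\frac{d(y^2)}{v}=\frac{y(v_+)^2}{v_+}+\int_{v_-}^{v_+}\frac{y^2}{v^2}\,dv=J(B)<4N.$$

Lemma 4 now applies with $C_n=A(0,v)$. ∎

## 4 NUMERICAL ILLUSTRATIONS

The following numbers are computed from the formulas above, not from simulation runs. Cases 1 and 2 use $N=5$ and variances 10 and 20, values that appear in the experiments of Chang, Hong, and Wan (2007).

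**Case 1.** Apply Student's test to $\mathcal P(1,10)$, with $\alpha_k\to0$ and $\sum\alpha_k=\infty$. By (2) and (10), the probability of being at the worse solution tends to

$$\frac{E(\xi-0.5)_+^4}{E(\xi-0.5)_+^4+E(\xi+0.5)_+^4}\approx0.106.$$

The limit is the same for every such sequence of levels.

**Case 2.** For steps of height one, $W(10)\approx2.13$ and $W(20)\approx1.51$. Hence $3W(10)>4W(20)$. With the levels of Case 1, the search climbs forever on a staircase that alternates four rises at variance 20 with three falls at variance 10.

**Case 3.** Table 1 shows the price of an unknown variance. The middle column is $B^*$ divided by the critical constant for known variance $v_+$. The last column is (6).

Table 1: Fraction of the known-variance exponent that can be retained

| $v_+/v_-$ | Worst case, location-dependent variance | Simultaneously at every common variance |
|---|---|---|
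| 1 | 1 | 1 |
| 2 | 0.816 | 0.769 |
| 10 | 0.725 | 0.550 |
| 100 | 0.709 | 0.422 |
| $\to\infty$ | 0.707 | 0 |

In the worst case, unknown and location-dependent variances cost less than a factor $\sqrt2$ in the exponent. The cost of matching the known-variance exponent at every variance grows without bound.

## 5 CONCLUDING REMARKS

In fixed-sample search under normal noise, stricter tests can replace larger samples if the goal is convergence in probability and the statistic is changed. They cannot guarantee convergence with probability one, or an error probability that falls like a power of $k$. These results do not contradict the convergence claim for STRONG, whose sub-algorithm lets the samples grow. They identify guarantees that its sequence of significance levels could not supply alone.

Three questions remain open. The constant $B^*$ is proved sharp only on finite solution sets. The boundary case $J(B)=4N$ is undecided. Finally, our convergence theorems use symmetric candidates, and it is not known whether they extend to candidates computed from a fitted response surface.
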